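# Deterministic Transformers as Rate-Optimal Stochastic Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning is often explained by showing that a Transformer can run a training algorithm in its forward pass. For stochastic gradient descent (SGD), this explanation is incomplete. Hataya and Imaizumi (2024) implement $L$ steps with $L+1$ layers, but they assume a module that selects the minibatches. This paper removes that assumption and determines how well a deterministic network can reproduce the distribution of SGD. We construct one Transformer with $L+O(1)$ layers whose only randomness is the order of its $N$ examples. Under boundedness and step-size conditions, and with no other condition on the data distribution, each iterate is within $\tilde O(N^{-1/2})$ of SGD in law, beyond the usual gradient approximation error. The dimension and the horizon enter this term only logarithmically, and no deterministic map achieves a better rate. On every finite-precision dataset, the same Transformer also competes with the best deterministic sampler designed for that dataset.

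## 1. Introduction

A pretrained Transformer can solve a new regression task from the examples in its prompt. One account of this ability is that its layers carry out an optimizer (Akyürek et al., 2022; von Oswald et al., 2023; Giannou et al., 2023; Zhang & Cao, 2026). In particular, Bai et al. (2023) realized one gradient step for a linear model with one attention layer.

Hataya and Imaizumi (2024) extended that construction to SGD. They proposed drawing a seed from the data and expanding it with a pseudo-random number generator. Their main theorem assumes that the minibatch indicators can be produced, and it does not analyze whether generated minibatches give the law of genuine SGD. Related work supplies a seed as an extra input (von Oswald et al., 2024) or simulates particular generators (Li & Zeng, 2025). To our knowledge, no earlier result guarantees the law of SGD for a Transformer without external randomness.

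There are two obstacles. The order of $N$ examples carries at most $\log N!$ nats, which SGD can use up in about one epoch. Moreover, a Transformer is continuous, so it cannot always make discrete choices from nearly tied examples. This paper overcomes both and proves three results.

1. **An unconditional theorem.** With $O(1)$ extra layers, the error in law is $\epsilon l\eta B_x+\tilde O(N^{-1/2})$, where the first term is the earlier bound for given minibatches (Theorem 4). No density or anti-concentration is assumed.
2. **Near-optimality on each dataset.** On finite-precision data, the Transformer wastes only logarithmically many bits compared with any deterministic sampler (Theorem 5).
3. **A matching lower bound.** Every deterministic map incurs error $\Omega(N^{-1/2})$ on some least-squares problem, even if it knows the data distribution (Theorem 6).

Several ingredients are borrowed. Extraction from the order of a sample goes back to von Neumann (1951) and Elias (1972); see Borodin et al. (2025) for a recent algorithmic use. Fixing random choices by a union bound follows Newman (1991) and Trevisan and Vadhan (2000). The principle that a sampler needs only about as much randomness as its output contains appears in Han and Verdú (1993) and Dubrov and Ishai (2006). We also use tabulation hashing (Siegel, 2004; Thorup & Zhang, 2012), randomly shifted thresholds (Saks & Zhou, 1999), and chaining (Dudley, 1969). The main new device is a continuous extractor for arbitrary datasets, whose choices are simple enough to permit a nearly dimension-free union bound.

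## 2. Preliminary

### Notation

Let $[N]=\{1,\dots,N\}$, $\sigma(v)=\max(v,0)$, and $\mathrm{cl}(v)=\sigma(v)-\sigma(v-1)$. The letter $C$ denotes absolute constants. Vectors carry the Euclidean norm, and a tuple of iterates carries the maximum of their norms. Given a radius $B_w$, we compare laws by the truncated Wasserstein distance

$$W(\mu,\mu')=\inf_{\text{couplings}}\mathbb E\min\{\|w-w'\|,B_w\}.$$

By Kantorovich duality, this is the supremum of $|\int F\,d(\mu-\mu')|$ over *test functions*, meaning 1-Lipschitz functions $F$ with values in $[0,B_w]$.

### 2.1. Transformer

We use the architecture of Bai et al. (2023) and Hataya and Imaizumi (2024). A layer acts on tokens $h_1,\dots,h_{N+1}$ by an attention block followed by a feed-forward block:

$$h_i\leftarrow h_i+\frac1{N+1}\sum_m\sum_j\sigma(\langle Q_mh_i,K_mh_j\rangle)V_mh_j,\qquad h_i\leftarrow h_i+W_2\sigma(W_1h_i).$$

### 2.2. In-context Learning

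A dataset is $z=(z_1,\dots,z_N)$, where $N\ge2$, $z_n=(x_n,y_n)\in\mathbb R^q$, and $q=d+1$. Throughout, $\|x_n\|\le B_x$ and $|y_n|\le B_y$, and the test point satisfies $\|x_*\|\le B_x$. The input tokens are

$$h_n=[x_n,y_n,1,\mathbb 1_{n\le N},\mathbf 0,n],\qquad (x_{N+1},y_{N+1})=(x_*,0).$$

For a permutation $\pi$, write $(\pi z)_n=z_{\pi(n)}$. Our upper bounds fix $z$ and give the Transformer $\pi z$ with $\pi$ uniform. This covers every i.i.d. sample, whose order is uniform given the multiset of examples and $x_*$.

Let $\mathcal N(z)$ be the number of distinct reorderings of $z$. Call $z$ *$\gamma$-separated* if, in each coordinate, any two entries are equal or at least $\gamma$ apart. Data stored on a grid of mesh at least $\gamma$ have this property.

### 2.3. In-context Gradient Descent with Given Minibatches

A *schedule* $\mathbf B=(\mathcal B_1,\dots,\mathcal B_L)$ is a sequence of $K$-element subsets of $[N]$. It defines iterates $w^{(l)}(z,\mathbf B)$ by $w^{(0)}=0$ and

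$$w^{(l)}=\Phi_{\mathcal B_l}(w^{(l-1)}),\qquad \Phi_{\mathcal B}(w)=w-\frac\eta K\sum_{n\in\mathcal B}\partial_1\ell(w^\top x_n,y_n)x_n.\tag{1}$$

SGD uses a uniformly random schedule. Let $\mu_l(z)$ be the law of its $l$th iterate, and let $\mu_T(z)$ be the joint law at the times $T\subseteq[L]$. These laws do not depend on the order of $z$.

Put $R=\max\{2B_w(B_x+1),B_y+1\}$. On $[-R,R]^2$, we suppose that $\partial_1\ell$ is bounded by $G$, is $G$-Lipschitz in each argument, and is uniformly within $\epsilon$ of a sum of ReLUs

$$f(s,y)=\sum_{m=1}^Mc_m\sigma(a_ms+b_my+d_m),\qquad \sum_m|c_m|\le C_f,\quad |a_m|+|b_m|+|d_m|\le1.$$

Here $0\le\epsilon\le\min\{G,B_w/(2L\eta B_x)\}$.

**Definition 1** (Admissible dataset). A dataset is *admissible* if every $\Phi_{\mathcal B}$ is nonexpansive on $\{\|w\|\le2B_w\}$ and every schedule keeps the iterates in $\{\|w\|\le B_w\}$.

Nonexpansiveness holds when $\ell$ is convex in its first argument and the minibatch Hessians are at most $2/\eta$ on the larger ball. Up to the slack in the radii, these are conditions used by Hataya and Imaizumi. We add the Lipschitz condition, whose constant enters our error bounds only through a logarithm. Their result has the following content.

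**Theorem 1** (Hataya & Imaizumi, 2024, Theorem 4, paraphrased). *If the input tokens carry the minibatch indicators, a Transformer with $L+1$ layers and $M$ heads follows (1) with error at most $\epsilon l\eta B_x$ at step $l$.*

Their Assumption 1 postulates a Transformer that writes these indicators. Our proofs use neither statement.

## 3. In-context Random Number Generation

Define

$$\Gamma=\eta LG\bigl(2+B_x(2B_w+1)\bigr),\qquad \zeta=\frac1{8N^2(1+\Gamma/B_w)},$$

$$\Lambda=3+\log\bigl(qNL(1+B_x+B_y)(1+\Gamma/B_w)\bigr).$$

Thus $\Lambda=O(\log(NdL))$ when the other constants are fixed. Choose any resolution $0<\gamma\le\zeta/(qN)$ and any $0<\delta\le1/N$.

A network has *polynomial size* if its widths are polynomial in $N,d,L,\Lambda,\log(1/\delta)$, and its weights are bounded by a polynomial in these quantities and $1/\gamma,B_x,B_y,\eta C_f$. Theorems 2–5 describe successive parts of one Transformer, whose weights do not depend on the data or their distribution.

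### 3.1. Generating *Truly* Random Seeds

A *label vector* $s\in\{0,\dots,N-1\}^N$ encodes a ranking of the positions with ties allowed: $s_n$ is the number of positions ranked strictly below $n$. Positions with equal labels form a *class*. The *orbit* of $s$ is its set of reorderings.

**Theorem 2** (Extracting a Seed). *There is a constant-depth Transformer of polynomial size with the following properties on input $\pi z$.*

*(a) If $z$ is $\gamma$-separated, the output is exactly uniform on an orbit of $\mathcal N(z)$ label vectors.*

*(b) Suppose only that $z$ has diameter greater than $\zeta$, and fix any label vector $s$. With probability at least $1-C\Lambda^4/\sqrt N$, the output is a label vector different from $s$, and the examples in each of its classes have diameter at most $\zeta$.*

Part (a) recovers all the randomness in the order.

### 3.2. Generating *Pseudo* Random Minibatches

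**Theorem 3** (Generating a Schedule). *A further $O(1)$ layers of polynomial size map each label vector $s$ to a schedule $\mathbf B(s)$. If $z$ is $\gamma$-separated with distinct examples, the resulting sequence of minibatches, viewed as sets of examples, has total variation distance at most*

$$\delta+6\Bigl(\tbinom NK^L\big/N!\Bigr)^{1/2}$$

*from uniform. For every deterministic rule applied to $\pi z$, this distance is at least $1-N!/\binom NK^L$.*

For $K<N$, the entire schedule can therefore be reproduced up to the sharp threshold $L=\log N!/\log\binom NK$. The next section shows that the iterates remain correct far beyond it.

## 4. In-context *Stochastic* Gradient Descent

**Theorem 4** (Unconditional In-context SGD). *There is a Transformer of polynomial size, with $L+O(1)$ layers and $\max(M,2)$ heads, that computes iterates $\hat w^{(1)},\dots,\hat w^{(L)}$ in consecutive layers and outputs $x_*^\top\hat w^{(L)}$. The iterates do not depend on $x_*$. For every admissible $z$ and every $l\le L$, the law $\hat\mu_l(z)$ of $\hat w^{(l)}$ on input $\pi z$ satisfies*

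$$W\bigl(\hat\mu_l(z),\mu_l(z)\bigr)\le\epsilon l\eta B_x+\frac{CB_w\Lambda^4}{\sqrt N}.\tag{2}$$

The predictions consequently obey (2) at $l=L$, with both the bound and the truncation level multiplied by $B_x$. Averaging gives (2) for the unconditional laws under any distribution with admissible samples. The conditional statement is stronger, since it does not allow variation between datasets to stand in for minibatch noise.

Most datasets allow much better accuracy. Let $\mathrm{OPT}_n(\mu)$ be the infimum of $W(\mu,\mu')$ over laws $\mu'$ with at most $n$ atoms. A deterministic function of $\pi z$ has error at least $\mathrm{OPT}_{\mathcal N(z)}(\mu_T(z))$, even if it is computationally unbounded and designed for $z$ and $T$.

**Theorem 5** (Near-optimality on Each Dataset). *There is $t_0\le C(L+qN(\Lambda+\log(1/\delta)))$ such that the same Transformer satisfies*

$$W\bigl(\hat\mu_T(z),\mu_T(z)\bigr)\le\epsilon L\eta B_x+2\,\mathrm{OPT}_n(\mu_T(z))+CB_w\Bigl(\sqrt{\frac{t_0n}{\mathcal N(z)}}+\delta\Bigr)\tag{3}$$

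*for every admissible $\gamma$-separated $z$, every nonempty $T\subseteq[L]$, and every $1\le n\le\mathcal N(z)$.*

With $n\approx\delta^2\mathcal N(z)/t_0$, the last term is $O(\delta B_w)$. The benchmark then has only $O(\log(t_0/\delta))$ fewer random bits than the dataset supplies.

**Remark 1.** Suppose the examples are also distinct, and let $k=\min(d,N)$. A single iterate lies in a ball of dimension at most $k$, so $\mathrm{OPT}_n\le3B_wn^{-1/k}$. Taking $n=\lceil(N!/t_0)^{k/(k+2)}\rceil$ bounds the last two terms of (3) by

$$CB_w\bigl((t_0/N!)^{1/(k+2)}+\delta\bigr).$$

For fixed $d$, polynomial $L$, and $\delta=1/N!$, this is $e^{-\Omega(N\log N)}$.

In the worst case, however, (2) is optimal up to the logarithmic factor.

**Theorem 6** (Lower Bound). *Take the square loss, $d=2$, $K=\eta=B_x=B_y=1$, and $B_w=2$. There is $c>0$ such that, for all large $N$, some distribution $P$ with admissible samples has the following property. Let $z\sim P^N$ and, independently, $x_*\sim P_x$. For every deterministic map $\mathcal A$, the unconditional laws of $\mathcal A(z,x_*)$ and the SGD iterate $w^{(5N)}$ are at distance at least $c/\sqrt N$ in $W$ and at least $1/5$ in total variation.*

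**Remark 2.** The square loss allows $\epsilon=0$. Hence an extra term is necessary once the minibatches are generated internally and the reference is genuine SGD. The theorem also explains why we use $W$. A distance ranging over all measurable sets, as in Hataya and Imaizumi (2024), cannot be made uniformly small.

## 5. Proof Outline

**Proof outline of Theorem 2.** We cluster the examples at many nested levels, at least one of which is computed exactly. Each clustering is accepted or rejected by comparing a continuous reliability score with a hash of its own labels. The seed is the coarsest accepted clustering. A comparison is ambiguous for only a few orderings.

**Proof outline of Theorem 3.** A second hash assigns a key to every position at every step. The $K$ smallest keys form the minibatch.

**Proof outline of Theorem 4.** A clustering with $k\ge2$ classes has at least $(N/e)^{k-1}$ arrangements, and it confines the iterates near a $k$-dimensional subspace. This is enough for accuracy $\tilde O(N^{-1/2})$, with $k=2$ as the bottleneck. Because the coarsest accepted clustering is chosen, finer details of the data do not affect whether it wins. This keeps the union bound over datasets small.

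**Proof outline of Theorem 5.** We control the frequencies of the cells of a nearly optimal $n$-point quantizer.

**Proof outline of Theorem 6.** A sample with at most one outlier offers only $N+1$ possible inputs. The times at which SGD visits the outlier spread its iterate over a two-dimensional region.

## 6. Conclusion and Discussion

A deterministic Transformer can select its own minibatches and reproduce the law of SGD at the optimal worst-case rate, with a constant number of extra layers. Theorem 3 does not involve the loss, so it also supplies minibatches for Adam or for nonconvex problems up to its threshold.

The construction uses polynomial widths and weights, and its hash tables come from the probabilistic method. We do not claim that training finds them. The logarithmic factors and constants are not optimized. The lower bound concerns the parameter vector at batch size one, and we leave open the optimal rates for large batches and for a single scalar prediction.

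## Appendix

### A. Auxiliary Lemmas

Set $J=qN$ and $\nu_k=\min(k^k,J)$. Let $\Theta$ be a power of two in $[JN,2JN)$. For a sufficiently large absolute constant $C_0$, let $\tau_k$ and $t_0$ be the least even integers satisfying

$$\tau_k\ge C_0\nu_kk^2\Lambda,\qquad t_0\ge C_0\bigl(L+qN(\Lambda+\log(1/\delta))\bigr).$$

Put $t=\max(t_0,\tau_N)$.

An orbit is determined by its ordered class sizes. Hence there are at most $N^k$ orbits with $k$ classes, and at most $2^N$ in total. For each orbit $O$, fix a member $s^O$ and permutations $\pi_s$ with $\pi_ss^O=s$ for $s\in O$.

**Lemma 1** (Stability). *Let $z$ be admissible. In (1), replace $\partial_1\ell$ by a function within $\epsilon'\le G$ of it on $[-R,R]^2$, and replace each use of an example by a vector within $\zeta'\le1$ of that example. If $\epsilon'L\eta B_x+\Gamma\zeta'\le B_w$, the $l$th iterate changes by at most $\epsilon'l\eta B_x+\Gamma\zeta'$.*

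*Proof.* For $\|w\|\le2B_w$, each summand of the gradient changes by at most $2G\zeta'+(\epsilon'+G(2B_w+1)\zeta')B_x$. By nonexpansiveness, one step increases the error by at most $\epsilon'\eta B_x+\Gamma\zeta'/L$. Inductively the error stays at most $B_w$, so the perturbed iterates remain in the larger ball. This is the accumulation argument of Bai et al. (2023). ∎

A *counting gate* applies an arbitrary Boolean function to a linear form in bits with polynomially bounded integer coefficients. A *circuit* below means a constant-depth, polynomial-size circuit of counting gates. Circuits can compute AND, OR, parity, and counts. They can therefore compare strings lexicographically and rank a list of strings.

**Lemma 2** (Circuits). *A circuit is computed exactly on Boolean inputs by a constant-depth ReLU network of polynomial size. On all real inputs, the outputs of this network lie in $[0,1]$.*

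*Proof.* For a gate $\varphi$ applied to a linear form $v$, use

$$\sum_j\varphi(j)\bigl[\sigma(v-j+1)-2\sigma(v-j)+\sigma(v-j-1)\bigr],$$

where $j$ ranges over the possible integer values. The brackets are nonnegative and sum to at most one. ∎

**Lemma 3** (Hashing). *For any polynomial output length, there is a distribution over circuits mapping label vectors to bit strings such that the values at any $t$ distinct inputs are independent and uniform.*

*Proof.* Take a prime $p\in(tN,2tN]$, and let $P_s(a)=\sum_ns_na^{n-1}\bmod p$. For independent uniform strings $\mathsf T_a(v)$, where $a,v\in\mathbb F_p$, use

$$s\mapsto\bigoplus_{a\in\mathbb F_p}\mathsf T_a(P_s(a)).$$

With the tables fixed, this has two layers of counting gates. Two distinct polynomials $P_s$ agree at no more than $N-1$ points. Among $t$ distinct inputs, each therefore reads a table entry that none of the others reads. Conditioning on all remaining entries proves the claim. ∎

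**Lemma 4** (Concentration). *Let $(Y_s)_{s\in O}$ be $t$-wise independent Euclidean vectors of norm at most one. For even $\tau$ with $2\le\tau\le t$, with probability at least $1-e^{-\tau}$,*

$$\Bigl\|\frac1{|O|}\sum_{s\in O}(Y_s-\mathbb EY_s)\Bigr\|\le6\sqrt{\tau/|O|}.$$

*Proof.* The $\tau$th power of the norm is a polynomial of degree $\tau$, so its expectation is the same as under full independence. For independent signs $\varepsilon_s$, the Khintchine–Kahane inequality states that

$$\Bigl(\mathbb E\Bigl\|\sum_s\varepsilon_sv_s\Bigr\|^\tau\Bigr)^{1/\tau}\le\sqrt{\tau-1}\Bigl(\sum_s\|v_s\|^2\Bigr)^{1/2}$$

(de la Peña & Giné, 1999, Chapter 1). By symmetrization, the $L^\tau$ norm of the average is at most $2\sqrt{\tau/|O|}$. Apply Markov's inequality and $2e<6$. ∎

**Lemma 5** (Orbit sizes). *Put $\xi_k=\sqrt{\tau_k}\,5^kN^{-(k-2)/4}$. Every orbit $O$ with $k\ge2$ classes satisfies*

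$$(6\sqrt N)^{k/2}\sqrt{\tau_k/|O|}\le\xi_k.\tag{4}$$

*If $N\ge\max(\Lambda^8,10^{16})$, then $\sum_{k=2}^N\nu_k\xi_k\le C\sqrt\Lambda$.*

*Proof.* We have $|O|\ge N!/(N-k+1)!\ge(N/e)^{k-1}$. Together with $\sqrt{6e}<5$, this gives (4). Next,

$$\nu_k\xi_k\le C\sqrt\Lambda\,k\,\nu_k^{3/2}\,5^kN^{-(k-2)/4}.$$

The terms with $k\le8$ are at most $C\sqrt\Lambda$. For every $k$ we have $\nu_k\le\Lambda^k$: use $k^k$ if $k\le\Lambda$, and $J\le e^\Lambda$ otherwise. Hence $\nu_k\le N^{k/8}$. For $k>8$, the term is therefore at most

$$C\sqrt\Lambda\,k5^kN^{-(k-8)/16}\le C\sqrt\Lambda\,k5^k10^{8-k},$$

which is summable. ∎

For smaller $N$, Theorem 2(b) and inequality (2) are trivial once $C\ge10^8$. We therefore assume the condition of Lemma 5 when proving those two estimates.

### B. Proof of Theorem 2

**Step 1: Broadcasting.** Let $B=(2N+1)(B_x+B_y)$. For $\beta\in[0,1]$ and $\|v\|_\infty\le B$, define coordinatewise

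$$\mathrm{gate}(\beta,v)=\sigma(v-B(1-\beta))-\sigma(-v-B(1-\beta)).$$

This equals $v$ at $\beta=1$ and zero at $\beta=0$. It never increases the magnitude of a coordinate.

Using its position and these gates, token $n\le N$ writes $z_n$ into the $n$th of $N$ empty slots. One head with constant score sums the slots over all tokens. Every token now holds the whole dataset. It remains to describe a constant-depth ReLU network, which the feed-forward blocks execute in fresh coordinates. Note that $\min(a,b)=a-\sigma(a-b)$ is available.

**Step 2: Cuts.** For $c\in[q]$ and $a\in[N-1]$, let $z_{(a),c}$ be the $a$th smallest entry in coordinate $c$. Define the cut $A_{c,a}=\{n:z_{n,c}>z_{(a),c}\}$, and compute

$$\rho_{c,n}=\sum_{n'}\mathrm{cl}\Bigl(\frac{z_{n,c}-z_{n',c}}\gamma\Bigr),\qquad e_{c,a,n}=\mathrm{cl}(\rho_{c,n}-a+1),$$

$$\kappa_{c,a}=\sigma\Bigl(\sum_ne_{c,a,n}-(N-a)+1\Bigr).$$

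The number $\rho_{c,n}$ is at most the number of entries strictly below $z_{n,c}$. So $e_{c,a,n}$ vanishes outside $A_{c,a}$, a set of size at most $N-a$. This gives three facts.

- The score $\kappa_{c,a}$ lies in $[0,1]$ and is invariant under reordering.
- If $\kappa_{c,a}>0$, then $|A_{c,a}|=N-a$ and $e_{c,a,n}\ge\kappa_{c,a}$ on $A_{c,a}$.
- The score is one if $z_{(a+1),c}-z_{(a),c}\ge\gamma$, and zero if this gap is zero.

**Step 3: Levels.** For $j\in[J]$, compute

$$\iota_{j,c,a}=\mathrm{cl}(2J\kappa_{c,a}-2J+j),\qquad D_j=\sum_{c,a}\min(\iota_{j,c,a},1-\iota_{j,c,a}).$$

Each cut has fractional $\iota_{j,c,a}$ for at most one $j$. There are fewer than $J$ cuts, so some level has $D_j=0$. Call level $j$ *usable* if $D_j<1/4$.

The sets $\mathcal C_j=\{(c,a):\iota_{j,c,a}>1/2\}$ increase with $j$. Each contains all cuts of score one, and only cuts of score above $1/2$. At a usable level, every $\iota_{j,c,a}$ is below $1/4$ or above $3/4$. Therefore

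$$\sigma\bigl(\mathrm{cl}(2\iota_{j,c,a}-\tfrac12)+\mathrm{cl}(2e_{c,a,n})-1\bigr)=\mathbb 1\{(c,a)\in\mathcal C_j,\ n\in A_{c,a}\}.$$

These bits, indexed by $(c,a)$, give each position a string. A circuit ranks the strings and returns a label vector $s_j(z)$. The distinct label vectors at usable levels are the *candidates*. They have three properties.

- They are equivariant: $s_j(\pi z)=\pi s_j(z)$, and usability does not depend on $\pi$.
- Their classes have diameter at most $\sqrt qN\gamma\le\zeta$, since no gap of size at least $\gamma$ separates two members of a class.
- Their partitions are nested. If a candidate has $k$ classes, every candidate with at most $k$ classes is determined by a ranking, with ties, of those $k$ classes. There are thus at most $\nu_k$ such candidates.

**Step 4: Selection.** Let $\mathsf u$ be a hash from Lemma 3 with values in $\{0,\dots,\Theta-1\}$. Compute

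$$v_j=\mathrm{cl}(2-8D_j),\qquad \omega_j=\mathrm{cl}(1-8D_j),\qquad \lambda_j=\mathrm{cl}\Bigl(\sum_{j'}\min(\omega_{j'},\mathbb 1\{s_{j'}=s_j\})\Bigr).$$

Here and below, a circuit output that involves an unusable level is merely some number in $[0,1]$. We have $v_j>0$ exactly at usable levels, and $\omega_j>0$ implies $v_j=1$.

At a usable level, the threshold $\vartheta_j=\lfloor\Theta\lambda_j\rfloor$ is invariant under reordering and is shared by all usable levels with the same candidate. *Accept* a candidate if $\mathsf u(s_j)<\vartheta_j$. Call equality a *tie*. A level with $D_j=0$ has $\vartheta_j=\Theta$, so its candidate is always accepted.

Order label vectors by their number of classes and then lexicographically, writing $\prec$ for this order. Define $S(z)$ to be the least accepted candidate. The network computes

$$g_j=\min\bigl(v_j,\mathrm{cl}(\Theta\lambda_j-\mathsf u(s_j))\bigr),\qquad g'_j=\sigma\Bigl(g_j-\sum_{j'}\min(g_{j'},\mathbb 1\{s_{j'}\prec s_j\})\Bigr).$$

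Each output bit is $\mathrm{cl}(\sum_j\min(g'_j,b_j))$, where $b_j$ is the corresponding bit of $s_j$.

Suppose no candidate has a tie. Then $g_j=0$ at unusable and rejected levels. Each accepted candidate has positive $\lambda_j$, so it occurs at a level with $\omega_j>0$, where $g_j=1$. Consequently $g'_j$ vanishes unless $j$ is usable and $s_j=S(z)$, and it equals one at some such level. The output is exactly $S(z)$.

**Step 5: Fixing $\mathsf u$.** For each orbit with $k\ge2$ classes, apply Lemma 4 with $\tau=\tau_k$ to the indicator vectors of $\mathsf u(s)$. Since $\sum_kN^ke^{-\tau_k}<1$, we can fix $\mathsf u$ so that all these estimates hold. By (4), each value of $\mathsf u$ then has frequency at most $1/\Theta+6\xi_k/\sqrt N$ on every such orbit.

If $z$ has diameter greater than $\zeta$, every candidate has at least two classes. Under a uniform reordering, each candidate is uniform on its orbit. Lemma 5 gives

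$$\Pr_\pi(\text{some tie})\le\frac J\Theta+\frac6{\sqrt N}\sum_k\nu_k\xi_k\le C\sqrt{\Lambda/N}.\tag{5}$$

Similarly, $\Pr(S(\pi z)=s)$ is at most the sum of $1/|O|$ over the candidates, which is at most $N^{-1/2}\sum_k\nu_k\xi_k$. This proves (b).

If $z$ is $\gamma$-separated, all scores are zero or one. There is a single candidate, its threshold is $\Theta$, and no tie can occur. Its classes are exactly the sets of equal examples. Thus $S(\pi z)=\pi S(z)$ is uniform on an orbit of size $\mathcal N(z)$, which proves (a). ∎

### C. Proof of Theorem 3

Take a second hash $\mathsf h$ from Lemma 3. Split $\mathsf h(s)$ into $LN$ keys of $\lceil\log_2(LN^2/\delta)\rceil$ bits, one for each step and position. Let $\mathcal B_l(s)$ consist of the positions of the $K$ smallest keys at step $l$, with equal keys ordered by position. A circuit computes the bits $\beta_{l,i,n}$ indicating that $n$ is the $i$th of these positions.

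Over the choice of $\mathsf h$, the schedules $\mathbf B(s)$ are $t$-wise independent. Each is uniform conditionally on having no equal keys within a step. Each is therefore within $\delta$ of uniform in total variation.

For separated, distinct examples, the orbit consists of the $N!$ arrangements of $0,\dots,N-1$, and a label identifies its example. Let $Y_s$ be the indicator vector of the sequence $(\{s_n:n\in\mathcal B_l(s)\})_{l\le L}$. It has $\binom NK^L$ coordinates. Lemma 4 with $\tau=4$ and the Cauchy–Schwarz inequality give the upper bound, except with probability $e^{-4}$ over $\mathsf h$.

Appendices D and E impose two further conditions on $\mathsf h$, each failing with probability less than $1/4$. We fix one hash satisfying all three.

For the converse, a deterministic rule is supported on at most $N!$ of the $\binom NK^L$ sequences. ∎

### D. Proof of Theorem 4

**Step 1: The network.** After the layers above, compute

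$$\tilde z_{l,i}=z_1+\sum_n\mathrm{gate}(\beta_{l,i,n},z_n-z_1).\tag{6}$$

When there is no tie, this is the $i$th example of the $l$th minibatch. Using another gate, token $i\le K$ stores $\tilde z_{l,i}$ in its $l$th slot, and all other tokens store zero there.

Step $l$ is the gradient layer of Bai et al. (2023), applied to the $l$th slots. Every token holds the current iterate $\hat w$. Head $m$ has query $(a_m\hat w,b_m,d_m)$, key $(\tilde x,\tilde y,1)$, and value $-(N+1)\eta c_m\tilde x/K$. Every token thus performs

$$\hat w\leftarrow\hat w-\frac\eta K\sum_{i=1}^Kf(\hat w^\top\tilde x_{l,i},\tilde y_{l,i})\tilde x_{l,i}.$$

A final layer has two heads with scores $\pm x_*^\top\hat w$ at the test token and values $\pm1$. It returns the prediction. The depth and size are as claimed.

**Step 2: Nearly constant datasets.** Suppose $z$ has diameter at most $\zeta$. All $\beta_{l,i,n}$ lie in $[0,1]$, even when a tie occurs. By (6), every $\tilde z_{l,i}$ is within $2N\zeta$ of every example. Lemma 1 places $\hat w^{(l)}$ within $\epsilon l\eta B_x+B_w/(4N)$ of the exact iterate for any schedule. This proves (2) in this case.

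Assume from now on that the diameter exceeds $\zeta$, and put

$$\tilde w=w^{(l)}\bigl(\pi z,\mathbf B(S(\pi z))\bigr).$$

Lemma 1 and (5) give

$$W\bigl(\hat\mu_l(z),\mathrm{Law}(\tilde w)\bigr)\le\epsilon l\eta B_x+CB_w\sqrt{\Lambda/N}.\tag{7}$$

**Step 3: Winning sets.** Let $s^\circ$ be a candidate of $z$ with $k$ classes and orbit $O$. Say that it *wins* if $S(\pi z)=\pi s^\circ$. Exactly one candidate wins for each $\pi$.

Only candidates with at most $k$ classes affect this event. Each is an entrywise relabeling of $s^\circ$, and the same relabeling applies after reordering. Given $O$, there are at most $k^k$ possible relabelings. Hence $s^\circ$ wins exactly when $\pi s^\circ\in E$, where $E\subseteq O$ is determined by the fixed hash $\mathsf u$ and a list of at most $\nu_k$ pairs (relabeling, threshold). The family $\mathcal E(O)$ of all sets arising in this way, over all datasets, satisfies

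$$|\mathcal E(O)|\le\bigl(k^k(\Theta+1)+1\bigr)^{\nu_k}.$$

**Step 4: A finite list of events.** Fix an orbit $O$ with $k\ge2$ classes. Consider all admissible datasets whose $s^O$-classes have diameter at most $\zeta$. For each, choose one example per class and apply an orthogonal map taking their $x$-parts into the first $\min(k,d)$ coordinates. Round these coordinates and the $k$ responses to a grid of mesh $\zeta/(k+1)$. Call the result the *shape* of the dataset.

There are at most $e^{Ck^2\Lambda}$ shapes. Fix a representative dataset $z'$ of each. If $z$ has the shape of $z'$, some orthogonal $U$ satisfies

$$\|(Ux_n,y_n)-z'_n\|\le3\zeta\quad\text{for all }n.\tag{8}$$

Let $V$ be the span of the chosen $x$-parts of $z'$. By (1), all iterates on all reorderings of $z'$ lie within $\Gamma\zeta$ of $V$.

Put $I=\lceil\frac12\log_2N\rceil$. For $0\le i\le I$, choose a $2^{-i}B_w$-net $\mathcal M_i$ of the radius-$B_w$ ball in $V$, with $\mathcal M_0=\{0\}$ and $|\mathcal M_i|\le(3\cdot2^i)^k$. Let $\phi_I(w)$ be a nearest point of $\mathcal M_I$ to $w$. Recursively, let $\phi_{i-1}(w)$ be a nearest point of $\mathcal M_{i-1}$ to $\phi_i(w)$, using fixed rules to choose among nearest points.

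For $E\in\mathcal E(O)$ and $l\le L$, let $\psi$ be the measure placing mass $1/|O|$ at $w^{(l)}(\pi_sz',\mathbf B(s))$ for each $s\in E$. Let $\bar\psi$ be its expectation over $\mathsf h$. Both have mass $p_E=|E|/|O|$. We require

$$\bigl\|(\phi_i)_*(\psi-\bar\psi)\bigr\|_2\le6\sqrt{\tau_k/|O|}\qquad(1\le i\le I),\tag{9}$$

where a measure on $\mathcal M_i$ is viewed as a vector.

By Lemma 4, each requirement fails with probability at most $e^{-\tau_k}$. For a given $k$, the number of tuples $(O,z',E,l,i)$ is at most $e^{C\nu_kk^2\Lambda}$, with $C$ independent of $C_0$. For large $C_0$, the total failure probability over all $k$ is less than $1/4$. This condition on $\mathsf h$ does not depend on the input dataset.

**Step 5: Chaining.** For a test function $F$, write

$$F(w)=F(0)+\sum_{i=1}^I\bigl[F(\phi_i(w))-F(\phi_{i-1}(w))\bigr]+\bigl[F(w)-F(\phi_I(w))\bigr].$$

The $i$th difference is a function of $\phi_i(w)$ bounded by $2^{1-i}B_w$. On the supports of $\psi$ and $\bar\psi$, the last bracket is at most $B_w/\sqrt N+\Gamma\zeta$ in magnitude. By (9) and Cauchy–Schwarz,

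$$\Bigl|\int F\,d(\psi-\bar\psi)\Bigr|\le2p_E\Bigl(\frac{B_w}{\sqrt N}+\Gamma\zeta\Bigr)+12B_w\sum_{i=1}^I2^{-i}(3\cdot2^i)^{k/2}\sqrt{\frac{\tau_k}{|O|}}.$$

Since $k\ge2$, the summands are nondecreasing in $i$. Using $\sqrt N\le2^I\le2\sqrt N$ and (4), the last term is at most $12IB_w\xi_k/\sqrt N$.

Each schedule is within $\delta$ of uniform over the choice of $\mathsf h$, and $\mu_l$ is invariant under reordering. Therefore

$$\Bigl|\int F\,d\bar\psi-p_E\int F\,d\mu_l(z')\Bigr|\le p_E\delta B_w.$$

**Step 6: Summing over candidates.** Reordering $z$ changes neither $\mu_l(z)$ nor the law of $\pi z$. When treating one candidate, we may therefore assume $s^\circ=s^O$. Let $E$ be its winning set, and take $z'$ and $U$ from (8).

If $\pi s^\circ=s$, then $\pi z$ and $\pi_sz$ differ by at most $\zeta$ at each position. Both (1) and admissibility are preserved by orthogonal changes of coordinates. For $s\in E$, Lemma 1 thus gives

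$$\bigl\|U\tilde w-w^{(l)}(\pi_sz',\mathbf B(s))\bigr\|\le4\Gamma\zeta,\qquad W\bigl(U_*\mu_l(z),\mu_l(z')\bigr)\le3\Gamma\zeta.$$

Applying Step 5 to $F\circ U^{-1}$ yields

$$\Bigl|\mathbb E[F(\tilde w);\,s^\circ\text{ wins}]-p_E\int F\,d\mu_l(z)\Bigr|\le p_E\Bigl(9\Gamma\zeta+\frac{2B_w}{\sqrt N}+\delta B_w\Bigr)+\frac{12IB_w\xi_k}{\sqrt N}.$$

The winning probabilities $p_E$ sum to one, and at most $\nu_k$ candidates have $k$ classes. Summing, and using Lemma 5 and $I\le\Lambda$, we obtain

$$W\bigl(\mathrm{Law}(\tilde w),\mu_l(z)\bigr)\le CB_w\Lambda^{3/2}/\sqrt N.$$

Together with (7), this proves (2). ∎

### E. Proof of Theorem 5

Partition $\mathbb R^{qN}$ into cubes of side $\delta\zeta/q$. In each cube containing an admissible dataset, fix one such dataset $z'$.

For each $z'$, nonempty $T\subseteq[L]$, and $n\le N!$, write $\mu'=\mu_T(z')$ and choose at most $n$ centers such that

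$$\int r\,d\mu'\le\mathrm{OPT}_n(\mu')+\delta B_w.$$

Here $\phi(w)$ is a nearest center and $r(w)=\min(\|w-\phi(w)\|,B_w)$.

For each orbit $O$, let $\psi$ be the law of $(w^{(l)}(\pi_sz',\mathbf B(s)))_{l\in T}$ for uniform $s\in O$. Apply Lemma 4 with $\tau=t_0$ twice, to the scalar $r/B_w$ and to the indicator vector of $\phi$. The logarithm of the number of tuples $(z',T,n,O)$ is at most $C(L+qN(\Lambda+\log(1/\delta)))$. For large $C_0$, all these estimates hold except with probability less than $1/4$.

The expectation of $\psi$ over $\mathsf h$ is within $\delta$ of $\mu'$ in total variation. Hence, for every test function $F$,

$$\int r\,d\psi\le\int r\,d\mu'+B_w\Bigl(\delta+6\sqrt{t_0/|O|}\Bigr),\qquad \Bigl|\int F\circ\phi\,d(\psi-\mu')\Bigr|\le B_w\Bigl(\delta+6\sqrt{nt_0/|O|}\Bigr).$$

Since $|F-F\circ\phi|\le r$, it follows that

$$W(\psi,\mu')\le2\,\mathrm{OPT}_n(\mu')+4\delta B_w+12B_w\sqrt{nt_0/|O|}.\tag{10}$$

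Now let $z$ be admissible and $\gamma$-separated. Reorder it so that $S(z)=s^O$, and let $z'$ represent its cube. Then $|O|=\mathcal N(z)$, there are no ties, and $S(\pi z)=s$ implies $\pi z=\pi_sz$. Lemma 1, applied to the gradient approximation and to the change of dataset, gives

$$W(\hat\mu_T(z),\psi)\le\epsilon L\eta B_x+\delta B_w,\qquad W(\mu_T(z),\mu')\le\delta B_w.$$

Finally, $\mathrm{OPT}_n$ is 1-Lipschitz with respect to $W$. Combining these facts with (10) proves (3). ∎

### F. Proof of Theorem 6

Put $l=5N$. Let $P$ give mass $1-1/N$ to the *common* example and mass $1/N$ to the *outlier*:

$$z_{\rm com}=\bigl((l^{-1/2},0),\,0\bigr),\qquad z_{\rm out}=\bigl((1,1)/\sqrt2,\ 1/\sqrt2\bigr).$$

Write an iterate as $w=(u,1-v)$, so that initially $(u,v)=(0,1)$. A common step multiplies $u$ by $1-1/l$. An outlier step replaces both $u$ and $v$ by their average. Both maps are nonexpansive and preserve $[0,1]^2$, so all samples are admissible.

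With probability tending to $2/e>0.73$, the sample has at most one outlier and $x_*$ is common. On this event, $\mathcal A$ takes values in a fixed set $X$ of at most $N+1$ points. We show that SGD is much less likely to be near $X$.

Let $m$ be the number of outlier steps. Since $\mathbb Em=5$, we have $\Pr(m>100)\le0.05$. Also,

$$\Pr(m\le1)\le(1-1/N)^N+\Pr\bigl(\mathrm{Bin}(5N,1/N)\le1\bigr)\longrightarrow e^{-1}+6e^{-5}<0.41.$$

Condition on a value $2\le m\le100$. The set of outlier times is uniform among $\binom lm\ge(l/m)^m$ possibilities. It is determined by $(g_1,\dots,g_m)$, where $g_i$ counts the common steps between the $i$th outlier step and the next one, or the end. With $\chi_i=(1-1/l)^{g_i}\in[1/4,1]$, the final iterate satisfies

$$v=\frac12\prod_{i<m}\frac{1+\chi_i}2,\qquad u=\chi_mv.$$

Fix $g_1,\dots,g_{m-2}$, which can be done in at most $l^{m-2}$ ways. Distinct values of $g_{m-1}$ give values of $v$ at least $2^{-m}/(4l)$ apart. Once $g_{m-1}$ is fixed, distinct values of $g_m$ give values of $u$ with at least the same spacing. A ball of radius $r$ therefore has conditional probability at most

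$$\frac{l^{m-2}(2^{m+3}rl+1)^2}{(l/m)^m}\le C(r+1/l)^2.$$

Take $r=c_1/\sqrt N$, with $c_1>0$ small enough that $C(N+1)(r+1/l)^2\le0.05$ for large $N$. Then SGD lies within $r$ of $X$ with probability at most $0.41+0.05+0.05=0.51$, whereas $\mathcal A(z,x_*)\in X$ with probability at least $0.73$.

Under every coupling, the two outputs are thus more than $r$ apart with probability at least $1/5$. This proves both bounds, with $c=c_1/5$. ∎
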